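# Classical Simulability Persists During Training in Small-Angle Quantum Neural Networks of Bounded Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

Earlier work showed that deep quantum neural networks avoid barren plateaus when their angles are drawn with variance $O(1/\text{depth})$, and gave classical simulations of small-angle circuits at a typical *initialization*. These guarantees do not cover the parameters visited by an optimizer. In this paper, we determine when simulability continues *during training*. On any graph of bounded degree, we construct a classical surrogate that, with high probability, is accurate in operator norm at every point reachable in $T$ steps of size $O(1/\text{depth})$. Clipped gradient descent can therefore be simulated in polynomial time for fixed $T$, and in quasi-polynomial time for polylogarithmic $T$ on lattices. We also show that restrictions on the degree and on $T$ are both needed. Without a degree bound, one sign-gradient step can make the output BQP-hard to estimate, although an independent perturbation of the same size leaves it trivial. With a degree bound, simulating $\text{depth}^{\gamma}$ steps of gradient descent is BQP-hard for every $\gamma>0$.

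## 1 Introduction

Quantum neural networks are parameterized circuits trained by gradient methods. When a deep circuit is initialized with uniformly random angles, its gradients are typically exponentially small in the number $n$ of qubits [1]. A standard remedy for this barren plateau is to draw the angles with variance $O(1/L)$, where $L$ is the depth [2, 3]. The remedy puts no restriction on the circuits that the model can express. It therefore leaves room for a quantum advantage, provided that training reaches circuits that are hard to simulate.

The question is whether, and how soon, training does so. Cerezo et al. [4] argued that the standard ways of avoiding barren plateaus also make the model classically simulable. For small-angle initialization, their argument applies with high probability over the initial angles. They point out that simulating a random point of the landscape need not suffice for training. Nemkov et al. [5] likewise note that it is unclear whether optimization can cross from a near-identity circuit into the deep-circuit regime. The obstacle is dependence. The angles acting on one qubit have total magnitude about $\sqrt L$, and simulation relies on cancellations between their independent signs. After one update, each angle depends on the others.

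We first show that this dependence can destroy simulability. For circuits of unbounded degree, one sign-gradient step of size $O(1/L)$ can turn a trivial output into a BQP-hard one. We then show that bounded degree rules this out. After $T$ steps, local observables spread no farther than in a circuit of depth $O(T)$, up to exponentially small tails, and the training trajectory can be computed classically. On graphs of polynomial growth, the cost is $\exp(\mathrm{poly}(T,\log nL))$. A second hardness result shows that some exponential dependence on a power of $T$ is necessary, unless BQP has subexponential classical algorithms.

The proof divides the circuit into $O(T)$ slices and expands each slice over connected clusters of qubits. Within a cluster, we separate the training update from the initialization by a Cauchy–Schwarz inequality. The resulting estimates hold for all updates at once, with constants independent of $n$ and $L$.

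**Related Work.** The closest simulation result is due to Lerch et al. [6, Theorem 2]. For Clifford circuits with $M$ Pauli rotations, they achieve error $\varepsilon$ with failure probability $p$ in time $M^{O(\log(1/\varepsilon p))}$, for random angles of size $O(M^{-1/2})$. They also treat all angles of size $O(1/M)$. Their circuits may have any connectivity. In our bounded-degree setting, where $M=nL$, we allow random angles that are $\sqrt n$ times larger, plus an arbitrary dependent displacement that is $n$ times larger. Our running time is also polynomial in $1/\varepsilon$. Average-case simulation of locally scrambling circuits is studied in [7], and engineered models that are trainable but hard to simulate appear in [4, 8].

Wild and Alhambra [9] use cluster expansions to simulate constant-time evolution under a local Hamiltonian in time polynomial in $1/\varepsilon$. Our circuits have evolution time about $\sqrt L$, which is outside that regime. Chen [10] proves operator-norm Lieb–Robinson bounds for random and Brownian Hamiltonians in one dimension and leaves higher dimensions open. Proposition 4.5 gives a first-moment bound of this kind for circuits on every bounded-degree graph.

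Several of our tools come from earlier work. Zhang and Hayou [11, Appendix F] control trained linear residual networks by expanding in the training update and applying Cauchy–Schwarz over its positions in depth. We combine this step with orthogonality of random expansion terms, as in [6, 7], and with cluster counting, as in [9]. Geometrically increasing truncation orders appear in [12], and sitewise Lipschitz seminorms of observables in [13].

## 2 Setup and Notation

### 2.1 Model and parameterization

The $n$ qubits are the vertices of a graph $\Gamma$. We write $N[v]$ for the set consisting of $v$ and its neighbors, and $B(\Omega,r)$ for the vertices within distance $r$ of a set $\Omega$. For each layer $\ell\le L$ and vertex $v$, let $G_{\ell,v}$ be a Hermitian operator supported on $N[v]$, possibly zero, with $\|G_{\ell,v}\|\le1$. Generators in the same layer commute. The circuit is

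$$
U(\theta)=U_L\cdots U_1,\qquad U_\ell=\prod_v e^{-i\theta_{\ell,v}G_{\ell,v}/2}. \tag{1}
$$

A *local observable* is a Hermitian $O$ with $\|O\|\le1$ supported on at most $k$ qubits, where $k\ge2$ is fixed. We set $O(\theta)=U(\theta)^\dagger OU(\theta)$. The output on an input state $\rho$ is $\langle O\rangle_\theta=\operatorname{tr}[\rho\,O(\theta)]$. Except in Section 3 and Appendix A, we assume **bounded degree**, meaning $|N[v]|\le k$ for all $v$.

The initial angles $\theta^{(0)}_{\ell,v}$ are independent, with mean zero and variance at most $\sigma^2/L$. Our hardness results use the law $\mathcal N(0,\sigma^2/L)$.

Model (1) includes the hardware-efficient circuits of [2] whenever their CZ gates lie on edges of $\Gamma$. To see this, move all CZ gates to the start of the circuit and absorb them into $\rho$. A single-qubit generator at $v$ then becomes a generator supported on $N[v]$.

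We write $X,Y,Z$ for the Pauli matrices, $\|A\|$ for the operator norm, and $\|A\|_2=(2^{-n}\operatorname{tr}A^\dagger A)^{1/2}$. Pauli strings are orthonormal for $\|\cdot\|_2$, and

$$
\|A\|_2\le\|A\|\le2^{|\Omega|/2}\|A\|_2\quad\text{if $A$ is supported on }\Omega. \tag{2}
$$

Each derivative in an angle inserts a map $\frac i2[G,\cdot]$ of norm at most one. Hence all partial derivatives of $\langle A\rangle_\theta$, of any order, are bounded by $\|A\|$.

### 2.2 Classical Simulability

We count arithmetic operations, and treat the entries of a local gate as available at unit cost. The simulator may query Pauli expectations $\operatorname{tr}(\rho P)$ of the input states. These are explicit for product states. For unknown states they can be measured in advance, as explained in Section 4.

**Definition 1 (Simulability during training).** A family of networks and a training rule are *simulable during training* if the following holds for every fixed $T$. Given $\theta^{(0)}$, an input $\rho$, a local observable $O$, and $\varepsilon,p\in(0,1)$, a classical algorithm returns $\hat\theta^{(t)}$ and $\hat o^{(t)}$ such that, with probability at least $1-p$ over the initialization,

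$$
\|\hat\theta^{(t)}-\theta^{(t)}\|_1\le\varepsilon,\qquad |\hat o^{(t)}-\langle O\rangle_{\theta^{(t)}}|\le\varepsilon\qquad(0\le t\le T). \tag{3}
$$

Its running time is polynomial in the size of the instance, $1/\varepsilon$, and $1/p$.

The case $T=0$ is simulability at initialization.

### 2.3 Training dynamics

Let $H$ be a sum of $m$ local observables, and let $\rho_1,\dots,\rho_{N_{\rm tr}}$ be the training inputs. The loss is

$$
\mathcal L(\theta)=\frac1{N_{\rm tr}}\sum_{s}\psi_s(f_s(\theta)),\qquad f_s(\theta)=\operatorname{tr}[\rho_sH(\theta)].
$$

We assume that each $\psi_s'$ is bounded by one, $1$-Lipschitz, and can be evaluated at unit cost. This covers logistic and Huber losses. It also covers energy minimization, where $N_{\rm tr}=1$ and $\mathcal L=\langle H\rangle_\theta$. We train by

$$
\theta^{(t+1)}=\theta^{(t)}-\frac\eta L\operatorname{clip}\big(\nabla\mathcal L(\theta^{(t)})\big), \tag{4}
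$$

where clip projects each coordinate onto $[-1,1]$.

The factor $1/L$ is the natural scale for a deep circuit. A generator repeated in $\Theta(L)$ consecutive layers acts through the sum of its angles. The curvature in that direction can be of order $L$, and one step of (4) can change the output by order $\eta$.

## 3 Simulability at $t=1$

We begin with one update and no bound on the degree. Consider the sign-gradient step

$$
\theta^{(1)}=\theta^{(0)}-\frac\eta L\operatorname{sign}\big(\nabla\mathcal L(\theta^{(0)})\big). \tag{5}
$$

This is the first step of Adam with its stabilizing constant set to zero. Like (4), it moves each angle by at most $\eta/L$.

Our reductions start from the following problem. Let $\chi$ be the qubit state with Bloch vector $(1,0,1)/\sqrt2$. An *instance* is a list $P_1,\dots,P_R$ of operators on $w\le R$ qubits, each of the form $Z_u$, $-X_u$, or $Z_uZ_v$. Its *value* $\beta$ is the expectation of $Z_1$ after the gates $e^{-i\pi P_j/8}$ are applied in order to $\chi^{\otimes w}$. Up to phases, these gates generate all Clifford+$T$ circuits, and one such circuit maps $\chi$ to $|0\rangle$. Deciding the sign of $\beta$, given that $|\beta|\ge2/3$, is therefore BQP-hard.

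Fix rational $\sigma>0$ and $\eta\in(0,1]$. Appendix A maps each instance, in polynomial time, to an energy minimization problem. It has Pauli generators on at most three qubits, a product input state, and a Hamiltonian made of single-qubit terms. This network has the following two properties.

**Proposition 3.1 (Independent perturbations leave the output trivial).** *Let $\delta$ be independent of $\theta^{(0)}$, with $\|\delta\|_\infty\le\eta/L$. With probability at least $0.9$,*
$$\big|\langle Z_1\rangle_{\theta^{(0)}+\delta}-1/\sqrt2\big|\le0.1.$$

**Proposition 3.2 (BQP-hardness after one step).** *After the update (5), with probability at least $0.9$,*
$$\big|\langle Z_1\rangle_{\theta^{(1)}}-\beta\big|\le0.1.$$

The initialization can be sampled classically. A polynomial-time algorithm that estimates $\langle Z_1\rangle_{\theta^{(1)}}$ within $0.1$, with probability $0.9$, would thus imply $\mathrm{BPP}=\mathrm{BQP}$.

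By Proposition 3.1, the size of the step does not explain this hardness. The gradient reads the signs of about $\sqrt L$ small couplings to a qubit, and rotates the neighbors of that qubit so that the couplings add coherently. This mechanism needs many neighbors, which leads us to bounded-degree graphs.

## 4 Classical Simulability during Training

For $\tau\ge1$, let $\mathcal D_\tau$ be the set of displacements $\delta\in\mathbb R^{L\times n}$ such that

$$
\sum_{\ell\in W}\delta_{\ell,v}^2\le\frac\tau L\quad\text{for every $v$ and every set $W$ of at most $L/\tau$ consecutive layers.} \tag{6}
$$

This set contains the box $\|\delta\|_\infty\le\tau/L$. It also contains every $\delta$ with $\max_v\sum_\ell\delta_{\ell,v}^2\le\tau/L$. Our main result gives one surrogate that is valid on all of $\theta^{(0)}+\mathcal D_\tau$.

**Theorem 4.1 (A surrogate for all training trajectories).** *There is a constant $C$, depending only on $k$, with the following property. Let $\tau\ge\max\{1,\sigma^2\}$ and $\varepsilon,p\in(0,1)$, and let $O$ be a local observable supported on $\Omega_0$. Set*

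$$
\Lambda=\log\frac2{\varepsilon p},\qquad \mathcal V=\min\Big\{e^{C\tau}\Lambda,\ \ \tau+\Lambda+\big|B(\Omega_0,C(\tau+\Lambda))\big|\Big\}.
$$

*There is a list of at most $e^{C\mathcal V}$ Pauli strings, independent of the angles, and a deterministic algorithm that maps $\theta$ to an operator $\widetilde O(\theta)$ in their span in time $Le^{C\mathcal V}$, such that*

$$
\mathbb P\Big(\sup_{\delta\in\mathcal D_\tau}\big\|\widetilde O(\theta^{(0)}+\delta)-O(\theta^{(0)}+\delta)\big\|\le\varepsilon\Big)\ge1-p.
$$

For fixed $\tau$, the running time is $L\,(2/\varepsilon p)^{O(1)}$ on every bounded-degree graph, including expanders. On a chain it is $L\,(e^\tau/\varepsilon p)^{O(1)}$, which remains polynomial for $\tau=O(\log n)$. The supremum is inside the probability, so the displacement may come from any optimizer, noisy or adversarial. The error is in operator norm, so the guarantee covers all input states at once.

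Running gradient descent on the surrogate reproduces the true trajectory.

**Theorem 4.2 (Simulability during training).** *Fix $k,\sigma,\eta$.*

1. *Networks of bounded degree trained by (4) are simulable during training.*
2. *Suppose also that $|B(\{v\},r)|=O(r^D)$ for a fixed $D\ge1$, uniformly in $v$ and $r\ge1$. Then for every $T\ge1$, guarantee (3) can be achieved in time*
$$N_{\rm tr}\exp\Big(O\Big(\big(T\log\tfrac{2nmL}{\varepsilon p}\big)^D\Big)\Big).$$

**Remark (Unknown input states).** The surrogate uses $\rho$ only through a fixed list $\mathcal P$ of Pauli strings. On the event in Theorem 4.1, its coefficients have magnitude at most $2$. Estimating each $\operatorname{tr}(\rho P)$ within $\varepsilon/(2|\mathcal P|)$ therefore adds at most $\varepsilon$ to the error. All these measurements can be made before training, without running the network.

The dependence on $T$ cannot be made polynomial unless $\mathrm{BPP}=\mathrm{BQP}$.

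**Proposition 4.3 (BQP-hardness after polynomially many steps).** *Fix rational $\sigma>0$, $\eta\in(0,1]$, and $\gamma>0$. Each instance from Section 3 can be mapped in polynomial time to an energy minimization problem and an integer $T\le L^\gamma$ as follows.*

- *The generators are Pauli strings, the input is a product state, $k$ is an absolute constant, and balls of radius $r$ have size $O(r^2)$.*
- *With probability at least $0.9$, clipping in (4) is never active and $|\langle Z_1\rangle_{\theta^{(T)}}-\beta|\le0.1$.*
- *On the same event, an estimate of $\mathcal L(\theta^{(T)})$ to a suitable inverse-polynomial accuracy also determines $\beta$ within $0.1$.*

A simulator with running time $\exp(T^{o(1)})\,\mathrm{poly}(n,m,L)$ would thus give subexponential classical algorithms for BQP. If none exist, the dependence on $T$ on graphs of quadratic growth is $\exp(T^{\Theta(1)})$.

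### 4.1 Understanding the difficulty of simulation during training

At initialization, one expands $O(\theta^{(0)})$ in centered contributions of individual gates. Terms involving different sets of gates are orthogonal in expectation. The expansion is then governed by $\sum_\ell\mathbb E(\theta^{(0)}_{\ell,v})^2\le\sigma^2$, in place of $\sum_\ell|\theta^{(0)}_{\ell,v}|\approx\sigma\sqrt L$.

After one step, this orthogonality is lost. The gradient at a gate depends on earlier gates through the evolved state, and on later gates through the evolved observable. Continuity does not help, since one step can change the output by a constant. Proposition 3.2 shows that any argument covering all updates of this size must use the geometry of the circuit.

### 4.2 Proof Overview

Let $c=c(k)\in(0,1)$ be the constant chosen in Appendix B, and set $b=\lfloor cL/\tau\rfloor$. If $b=0$, the circuit has depth $O(\tau)$ and we simulate it exactly. Otherwise, divide it into $K\le3\tau/c$ slices of at most $b$ consecutive layers. Let $\Phi_i$ be the map $A\mapsto U^\dagger AU$ for the $i$th slice, counted from the output, and write

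$$O_i=\Phi_i\cdots\Phi_1O,\qquad O_K=O(\theta).$$

From now on $\theta=\theta^{(0)}+\delta$, and every supremum is over $\delta\in\mathcal D_\tau$.

**One slice.** Let $\Phi$ be some $\Phi_i$ or its inverse. Order its gates $g=(\ell,v)$ as they act on the observable, and write $v(g)=v$. Gate $g$ acts as $I+\Delta_g$, where

$$\Delta_g=e^{\theta_gD_g}-I,\qquad D_g=\pm\tfrac i2[G_g,\cdot].$$

The minus sign is used for the inverse. Expanding the product gives $\Phi=\sum_{j,S}\Phi_{j,S}$, with

$$
\Phi_{j,S}=\sum_{\substack{g_1<\dots<g_j\\ \{v(g_1),\dots,v(g_j)\}=S}}\Delta_{g_j}\cdots\Delta_{g_1},\qquad\Phi_{0,\emptyset}=I.
$$

**Proposition 4.4 (Cluster expansion uniform over training).** *Let $a=2^{k+1}$. For every deterministic $A$ supported on $\Omega$ and every $j\ge0$,*
$$
\sum_S\mathbb E\sup_\delta\|\Phi_{j,S}A\|\le a^{|\Omega|}(16k^3)^{-j}\|A\|.
$$

The proof is in Appendix B. Within a fixed cluster, the displacement enters through scalar coefficients whose squares are controlled by (6). The operators multiplying these coefficients depend only on the initialization, so orthogonality still applies to them.

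**Many slices.** Let $\Pi_\Omega$ delete all Pauli components not supported on $\Omega$. Applying Proposition 4.4 to the inverse slices yields a light cone whose radius does not depend on $L$.

**Proposition 4.5 (Light cone of the trained circuit).** *For every $i\le K$ and integer $r\ge0$,*
$$
\mathbb E\sup_\delta\big\|O_i-\Pi_{B(\Omega_0,r)}O_i\big\|\le2k(3a)^K\,2^{-r}.
$$

This is proved in Appendix C. Appendix D uses the two propositions to analyze two truncation schemes, one for each term in the definition of $\mathcal V$. This proves Theorem 4.1, and Theorem 4.2 follows by a stability estimate.

## 5 Conclusion

We asked whether training takes a quantum neural network with small-angle initialization out of the classically simulable regime. On bounded-degree graphs, it cannot do so in a fixed number of steps of size $O(1/L)$. On lattices, polylogarithmically many steps remain simulable in quasi-polynomial time. Training can reach BQP-hard circuits after polynomially many steps, or after a single sign-gradient step if the degree is unbounded.

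Our upper bounds require local observables and independent initial angles. They allow fixed CZ gates on the graph, but not arbitrary fixed Clifford layers. The hard instances are constructed for the reductions, and we make no claim about hardness for naturally occurring Hamiltonians.

### Reproducibility statement

The results are theoretical and involve no experiments. The appendices contain all proofs.

## A Proofs of the Results at $t=1$

Constants in this appendix depend only on $\sigma$ and $\eta$. For $\varphi\in\mathbb R^R$, let $F_A(\varphi)$ be the expectation of $A$ after the gates $e^{-i\varphi_jP_j/2}$ are applied to $\chi^{\otimes w}$. The derivative bound of Section 2.1 gives

$$
|F_{Z_1}(\varphi)-1/\sqrt2|\le\|\varphi\|_1,\qquad |F_{Z_1}(\varphi)-\beta|\le\sum_j|\varphi_j-\pi/4|. \tag{7}
$$

**Construction.** For $\alpha\sim\mathcal N(0,\sigma^2/2)$, set
$$\mu=\sigma\sqrt{2/\pi}\,\sin(\eta/2)\,\mathbb E|\cos\alpha|>0.$$
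Take $L=C_0R^8$, where $C_0$ is a large even constant. Take an integer $d$ within $2$ of $\pi\sqrt L/(4\mu)$.

The network has $w$ data qubits in state $\chi$. It also has an ancilla $(j,i)$ in state $|-\rangle$ for each $j\le R$ and $i\le d$, adjacent to the qubits on which $P_j$ acts.

- Each of the first $L/2$ layers applies a $Y$-rotation to every ancilla. Let $\alpha_{ji}$ be the total angle on ancilla $(j,i)$.
- Each of the next $Rd\le L/2$ layers contains one gate. These gates have generators $P_j\otimes Z_{(j,i)}$ and angles $\xi_{ji}$, in lexicographic order.

All other generators are zero. The Hamiltonian is $H=-\sum_{u\le w}Y_u$.

The second group of gates commutes with measuring the ancillas in the $Z$ basis. For any observable $A$ on the data qubits, it follows that

$$
\langle A\rangle_\theta=\mathbb E_zF_A(\varphi(z)),\qquad\varphi_j(z)=\sum_i\xi_{ji}z_{ji}. \tag{8}
$$

Here, given the angles, the $z_{ji}\in\{\pm1\}$ are independent with means $\sin\alpha_{ji}$.

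*Proof of Proposition 3.1.* At $\theta^{(0)}+\delta$, the signs $z$ are independent of the initial coupling angles. Hence
$$\mathbb E|\varphi_j|\le\sigma\sqrt{d/L}+d\eta/L=O(L^{-1/4}).$$
By (7) and (8), the expected error is $O(RL^{-1/4})$. Markov's inequality gives the claim for large $C_0$. ∎

*Proof of Proposition 3.2.* Here $\alpha$ and $\xi$ denote initial values. We first determine the signs of the ancilla gradients.

The derivative $\partial_jF_H(0)$ is the expectation of $\frac i2[P_j,H]$ in $\chi^{\otimes w}$. For the three types of $P_j$, this operator is $-X_u$, $-Z_u$, and $-X_uZ_v-Z_uX_v$, respectively. Each has expectation at most $-1/\sqrt2$. Since $\|H\|\le R$,
$$\partial_jF_H(\varphi)\le-1/\sqrt2+R\|\varphi\|_1.$$

Let $z^{ji\to x}$ be $z$ with entry $(j,i)$ replaced by $x$. Differentiating the probabilities $(1\pm\sin\alpha_{ji})/2$ in (8) gives

$$
\frac{\partial\mathcal L}{\partial\alpha_{ji}}=\xi_{ji}\cos\alpha_{ji}\cdot\frac12\int_{-1}^1\mathbb E_z\,\partial_jF_H\big(\varphi(z^{ji\to x})\big)\,dx.
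$$

For all $(j,i)$ simultaneously, the last factor is at most $-1/\sqrt2+R\,\Xi$, where
$$\Xi=\mathbb E_z\|\varphi(z)\|_1+2\max_{j,i}|\xi_{ji}|.$$
We have $\mathbb E\,\Xi\le R\sigma\sqrt{d/L}+2\sigma\sqrt{Rd/L}=O(RL^{-1/4})$. Thus all these factors are negative on an event $E$ of probability $1-O(R^2L^{-1/4})$.

Each of the $L/2$ angles making up $\alpha_{ji}$ has this same derivative. On $E$, the step (5) therefore replaces $\alpha_{ji}$ by
$$\tilde\alpha_{ji}=\alpha_{ji}+\tfrac\eta2\operatorname{sign}(\xi_{ji}\cos\alpha_{ji}).$$

Define $\tilde\alpha$ by this formula on the whole probability space. Let $\tilde z_{ji}$ be conditionally independent signs with means $\sin\tilde\alpha_{ji}$. We have
$$\xi_{ji}\sin\tilde\alpha_{ji}=\xi_{ji}\sin\alpha_{ji}\cos(\eta/2)+|\xi_{ji}\cos\alpha_{ji}|\sin(\eta/2).$$
The variables $\xi_{ji}\tilde z_{ji}$ are thus i.i.d., with mean $\mu/\sqrt L$ and second moment $\sigma^2/L$. By the choice of $d$,

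$$
\mathbb E\Big|\sum_i\xi_{ji}\tilde z_{ji}-\frac\pi4\Big|\le\sigma\sqrt{d/L}+\frac{2\mu}{\sqrt L}=O(L^{-1/4}).
$$

Updating the coupling angles changes each $\varphi_j$ by at most $d\eta/L$. On $E$, equations (7) and (8) now give

$$
|\langle Z_1\rangle_{\theta^{(1)}}-\beta|\le\sum_j\mathbb E_{\tilde z}\Big|\sum_i\xi_{ji}\tilde z_{ji}-\frac\pi4\Big|+\frac{Rd\eta}L.
$$

The right side has expectation $O(RL^{-1/4})$. By Markov's inequality, the total failure probability is $O(C_0^{-1/4})$, which is at most $0.1$ for large $C_0$. ∎

## B Cluster Expansion of One Slice

### B.1 Counting clusters

For vertex sets $\Omega$ and $S$, put $\Omega_S=\Omega\cup\bigcup_{v\in S}N[v]$. Call $S$ *attached to* $\Omega$ if it has an ordering $v_1,v_2,\dots$ in which each $N[v_i]$ meets $\Omega_{\{v_1,\dots,v_{i-1}\}}$.

**Lemma B.1.** *Let $A$ be supported on $\Omega$.*

1. *The operator $\Phi_{j,S}A$ vanishes unless $S$ is attached to $\Omega$ and $|S|\le j$. In that case it is supported on $\Omega_S\subseteq B(\Omega,2j)$, and $|\Omega_S|\le|\Omega|+kj$.*
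2. *At most $2^{k|\Omega|+k^2j}$ sets of size at most $j$ are attached to $\Omega$.*

*Proof.* The map $\Delta_g$ annihilates operators whose support misses $N[v(g)]$. Otherwise it enlarges the support by at most $N[v(g)]$, a set of size at most $k$ and diameter at most two. This proves part 1.

For part 2, start with $S'=\emptyset$. Repeatedly take the first unexamined vertex $v$ such that $N[v]$ meets $\Omega_{S'}$. Record whether $v\in S$, and if so add it to $S'$. Because $S$ is attached, the process ends with $S'=S$. It examines at most $k|\Omega_S|\le k|\Omega|+k^2j$ vertices. The sets $S$ therefore correspond to distinct leaves of a binary tree of at most this depth. ∎

### B.2 Proof of Proposition 4.4

The case $j=0$ is immediate. Fix $j\ge1$ and $S$ with $|S|\le j$. Norms of linear maps on operators are taken with respect to $\|\cdot\|_2$.

**Separating the initialization.** The map $D_g$ is skew-adjoint with norm at most one. For real $x,y$, it follows that
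$$\|e^{xD_g}-e^{yD_g}\|\le|x-y|,\qquad\|e^{xD_g}-I-xD_g\|\le x^2/2.$$

Write $\Delta_g=M_g+V_g$, where

$$
M_g=e^{\theta_g^{(0)}D_g}-\mathbb Ee^{\theta_g^{(0)}D_g},\qquad
V_g=\big(e^{\theta_gD_g}-e^{\theta_g^{(0)}D_g}\big)+\big(\mathbb Ee^{\theta_g^{(0)}D_g}-I\big).
$$

The maps $M_g$ are independent, centered, and do not involve $\delta$. Centering can only decrease a second moment, so every deterministic $A'$ satisfies

$$
\mathbb E\|M_gA'\|_2^2\le\mathbb E\big\|(e^{\theta_g^{(0)}D_g}-I)A'\big\|_2^2\le\frac\tau L\|A'\|_2^2. \tag{9}
$$

Since $\theta^{(0)}_g$ has mean zero, $\|V_g\|\le|\delta_g|+\tau/(2L)$. The slice has at most $b\le L/\tau$ layers. By (6), its gates at any vertex $v$ satisfy

$$
\sum_{g:\,v(g)=v}\|V_g\|^2\le\Big(\sqrt{\tau/L}+\frac{\tau\sqrt b}{2L}\Big)^2\le\frac{4\tau}L. \tag{10}
$$

The map $V_g$ acts only on the tensor factor of operators on $N[v(g)]$, which has dimension at most $4^k$. Expand it in matrix units for the Pauli basis of this factor:

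$$
V_g=\sum_\alpha x_{g,\alpha}\mathcal E_{g,\alpha},\qquad\sum_\alpha|x_{g,\alpha}|^2\le4^k\|V_g\|^2. \tag{11}
$$

There are at most $16^k$ labels $\alpha$. Each $\mathcal E_{g,\alpha}$ is deterministic and has norm one.

Now substitute $\Delta_g=M_g+V_g$ into $\Phi_{j,S}A$. Let $\mathcal I_s$ be the collection of choices of $s$ distinct gates of the slice with vertices in $S$, together with one label for each gate. Grouping terms by their $V$-factors gives

$$
\Phi_{j,S}A=\sum_{s=0}^j\sum_{\iota\in\mathcal I_s}x_\iota\Psi_\iota,\qquad x_\iota=\prod_{(g,\alpha)\in\iota}x_{g,\alpha},\qquad\Psi_\iota=\sum_J\Psi_{\iota,J}.
$$

Here $J$ ranges over sets of $j-s$ further gates such that the vertices of $\iota$ and $J$ together form $S$. The operator $\Psi_{\iota,J}$ is obtained from $A$ by applying, in gate order, $\mathcal E_{g,\alpha}$ for $(g,\alpha)\in\iota$ and $M_g$ for $g\in J$. In particular, $\Psi_\iota$ does not depend on $\delta$.

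**The coefficients.** By (10) and (11), for every initialization and every $\delta\in\mathcal D_\tau$,

$$
\sum_{\iota\in\mathcal I_s}|x_\iota|^2\le\frac1{s!}\Big(\sum_{g:\,v(g)\in S}\sum_\alpha|x_{g,\alpha}|^2\Big)^s\le\frac{(4^{k+1}j\tau/L)^s}{s!}. \tag{12}
$$

**The operators.** If $J\ne J'$, some gate $g$ lies in exactly one of the two sets. The inner product of $\Psi_{\iota,J}$ and $\Psi_{\iota,J'}$ is then linear or conjugate-linear in $M_g$. This map is centered and independent of the other factors, so the inner product has mean zero. Applying (9) successively gives
$$\mathbb E\|\Psi_{\iota,J}\|_2^2\le(\tau/L)^{j-s}\|A\|_2^2.$$
At most $jb$ gates of the slice have their vertex in $S$. Counting the choices of $\iota$ and $J$, we obtain

$$
\mathbb E\sum_{\iota\in\mathcal I_s}\|\Psi_\iota\|_2^2\le\frac{(16^kjb)^s}{s!}\cdot\frac{(jb\tau/L)^{j-s}}{(j-s)!}\,\|A\|_2^2. \tag{13}
$$

**Combining the bounds.** Apply Cauchy–Schwarz over $\iota$, and use the deterministic bound (12) to remove the supremum. Then (13), Jensen's inequality, and $b\tau/L\le c$ give

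$$
\begin{aligned}
\mathbb E\sup_\delta\|\Phi_{j,S}A\|_2
&\le\sum_{s=0}^j\frac{(2\cdot8^kj\sqrt c)^s}{s!}\cdot\frac{(jc)^{(j-s)/2}}{\sqrt{(j-s)!}}\,\|A\|_2\\
&\le\big(e^{3/2}(2\cdot8^k+1)\sqrt c\big)^j\|A\|_2.
\end{aligned}
$$

The last step uses $j^s/s!\le e^j$ and $j^{j-s}/(j-s)!\le e^j$.

By (2) and Lemma B.1, passing to the operator norm costs a factor $2^{(|\Omega|+kj)/2}$. Summing over $S$ costs a factor $2^{k|\Omega|+k^2j}$. The proposition follows when $c$ is defined by
$$2^{k^2+k}\,e^{3/2}(2\cdot8^k+1)\sqrt c=(16k^3)^{-1}.\qquad∎$$

## C Light Cone of the Trained Circuit

We prove Proposition 4.5. For a vertex $v$, define
$$\mathsf T_vA=\frac14\sum_{P\in\{I,X,Y,Z\}}P_vAP_v,\qquad\omega_v(A)=\|A-\mathsf T_vA\|.$$
The maps $\mathsf T_v$ commute and do not increase the operator norm. Moreover, $\Pi_\Omega=\prod_{v\notin\Omega}\mathsf T_v$. Telescoping gives

$$
\|A-\Pi_\Omega A\|\le\sum_{v\notin\Omega}\omega_v(A). \tag{14}
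$$

If $A'$ is supported on $\Omega$, it commutes with $\Pi_{\Omega^c}A$. Hence (14) implies

$$
\|[A,A']\|\le2\|A'\|\sum_{u\in\Omega}\omega_u(A). \tag{15}
$$

By definition, $\omega_v(A)\le\frac14\sum_{P\in\{X,Y,Z\}}\|[A,P_v]\|$. Unitary invariance gives $\|[O_i,P_v]\|=\|[O_{i-1},\Phi_i^{-1}P_v]\|$. Expanding $\Phi_i^{-1}$ and applying (15), we obtain

$$
\omega_v(O_i)\le\frac12\sum_{P\in\{X,Y,Z\}}\sum_{j,S}\big\|(\Phi_i^{-1})_{j,S}P_v\big\|\sum_{u\in\{v\}_S}\omega_u(O_{i-1}). \tag{16}
$$

Take the supremum over $\delta$ separately in the two factors. Since $\mathcal D_\tau$ is deterministic, the first supremum is a function of the initial angles in slice $i$. The second is a function of those in slices $1,\dots,i-1$. The two are therefore independent.

We claim that

$$
\mathbb E\sup_\delta\omega_v(O_i)\le2(3a)^i(2k)^{-\operatorname{dist}(v,\Omega_0)}. \tag{17}
$$

This holds for $i=0$, because $\omega_v(O)$ is at most $2$ on $\Omega_0$ and vanishes elsewhere.

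For the induction step, consider a nonzero term of (16). By Lemma B.1, the set $\{v\}_S$ has at most $1+kj\le(2k)^j$ vertices, all within distance $2j$ of $v$. By Proposition 4.4, passing from $i-1$ to $i$ multiplies the bound by at most
$$\frac32\sum_{j\ge0}a\,(16k^3)^{-j}(2k)^j(2k)^{2j}=3a.$$
This proves (17).

At most $k^{d+1}$ vertices lie at distance $d$ from $\Omega_0$. Summing (17) over distances $d>r$ and using (14) completes the proof. ∎

## D Construction of the Simulator

### D.1 Proof of Theorem 4.1

Constants here depend only on $k$.

First suppose $b=0$, so that $L<\tau/c$. Generators within a layer commute, so each layer enlarges the support by distance at most two. We compute $O(\theta)$ exactly on $B(\Omega_0,2L)$. This ball has size at most $\mathcal V$ when $C$ is large. We may therefore assume $b\ge1$.

**Truncated slices.** Let $\Phi_i^{\le q}=\sum_{j\le q}\sum_S(\Phi_i)_{j,S}$. Let $\mathcal P(\Omega,Q)$ be the list of Pauli strings supported on $\Omega_S$ for some $S$ attached to $\Omega$ with $|S|\le Q$. By Lemma B.1, this list has size $2^{O(|\Omega|+Q)}$, and its strings act on at most $|\Omega|+kQ$ qubits.

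Each $\Delta_g$ maps the span of $\mathcal P(\Omega,Q)$ into that of $\mathcal P(\Omega,Q+1)$. For $A$ in the first span, we compute $\Phi_i^{\le q}A$ by storing its components $A^{[0]},\dots,A^{[q]}$ of each order. They start at $A,0,\dots,0$. At gate $g$ we simultaneously update
$$A^{[j]}\leftarrow A^{[j]}+\Delta_gA^{[j-1]}\qquad(1\le j\le q),$$
and at the end of the slice we add them. Only gates meeting a string of $\mathcal P(\Omega,Q+q)$ matter. The cost is thus $2^{O(|\Omega|+Q+q)}$ per layer.

Every Pauli coefficient of $A$ has magnitude at most $\|A\|$. For all $A$ in the span of $\mathcal P(\Omega,Q)$ and all $\delta\in\mathcal D_\tau$, it follows that

$$
\|(\Phi_i-\Phi_i^{\le q})A\|\le\zeta_i\|A\|,\qquad\zeta_i:=\sum_{P\in\mathcal P(\Omega,Q)}\sup_\delta\|(\Phi_i-\Phi_i^{\le q})P\|. \tag{18}
$$

This holds even if $A$ depends on $\theta^{(0)}$ and $\delta$. By Proposition 4.4, there is an integer $C_1\ge1$ such that

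$$
\mathbb E\zeta_i\le2^{C_1(|\Omega|+Q)-q}. \tag{19}
$$

Set $\nu=\lceil\log_2(4K/\varepsilon p)\rceil$. Both schemes below start from $A_0=O$ and return $\widetilde O(\theta)=A_K$.

**First scheme.** Take $\Omega=\Omega_0$ and $Q_0=0$. Define
$$q_i=C_1(k+Q_{i-1})+\nu,\qquad Q_i=Q_{i-1}+q_i,\qquad A_i=\Phi_i^{\le q_i}A_{i-1}.$$
Then $A_i$ lies in the span of $\mathcal P(\Omega_0,Q_i)$. Using (19) with $Q=Q_{i-1}$ and $q=q_i$ gives $\mathbb E\zeta_i\le2^{-\nu}$. Set $\zeta_i'=0$ for this scheme.

Since $k+\nu+Q_i\le(C_1+1)(k+\nu+Q_{i-1})$, we have $Q_K\le e^{O(\tau)}\Lambda$. The running time is $L\,2^{O(Q_K)}$.

**Second scheme.** Choose $r=O(\tau+\Lambda)$ such that $2k(3a)^K2^{-r}\le2^{-\nu}$. Define
$$\Omega=B(\Omega_0,r),\qquad q=C_1|\Omega|+\nu,\qquad A_i=\Pi_\Omega\Phi_i^{\le q}A_{i-1}.$$
Each $A_i$ lies in the span of $\mathcal P(\Omega,0)$, so (19) again gives $\mathbb E\zeta_i\le2^{-\nu}$. Set $\zeta_i'=\sup_\delta\|O_i-\Pi_\Omega O_i\|$. By Proposition 4.5, $\mathbb E\zeta_i'\le2^{-\nu}$. The running time is $L\,2^{O(|\Omega|+\nu)}$.

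**Error.** Let $e_i=\sup_\delta\|A_i-O_i\|$, so that $\|A_i\|\le1+e_i$. For the second scheme,
$$A_i-O_i=\Pi_\Omega(\Phi_i^{\le q}-\Phi_i)A_{i-1}+\Pi_\Omega\Phi_i(A_{i-1}-O_{i-1})+(\Pi_\Omega O_i-O_i).$$
For the first scheme, the same identity holds with $q=q_i$ and with $\Pi_\Omega$ replaced by the identity. Neither $\Phi_i$ nor $\Pi_\Omega$ increases the operator norm. In both cases, (18) gives
$$1+e_i\le(1+e_{i-1})(1+\zeta_i+\zeta_i').$$

The sum $\sum_i(\zeta_i+\zeta_i')$ has expectation at most $2K2^{-\nu}\le\varepsilon p/2$. With probability at least $1-p$, it is at most $\varepsilon/2$, and then $e_K\le e^{\varepsilon/2}-1\le\varepsilon$. Choosing the cheaper scheme proves the theorem. ∎

### D.2 Proof of Theorem 4.2

Set
$$\tau=\max\{\sigma^2,\eta T+1\},\qquad K_0=1+2\eta nm^2,\qquad h=\min\Big\{\frac1L,\frac{\varepsilon}{4K_0^T}\Big\}.$$
Apply Theorem 4.1 to $O$ and to each term of $H$, with accuracy $h^2$ and failure probability $p/(m+1)$. With probability at least $1-p$, all these surrogates are accurate on $\theta^{(0)}+\mathcal D_\tau$. We work on this event. The resulting approximations $\hat f_s$ then satisfy $|\hat f_s-f_s|\le mh^2$ on that set.

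Starting from $\hat\theta^{(0)}=\theta^{(0)}$, run (4) with $\partial_g\mathcal L(\theta)$ replaced by

$$
\frac1{N_{\rm tr}}\sum_s\psi_s'(\hat f_s(\theta))\,\frac{\hat f_s(\theta+h\mathbf e_g)-\hat f_s(\theta)}h, \tag{20}
$$

where $\mathbf e_g$ is the coordinate vector of gate $g$. Because of clipping, every query is within $(\eta T+1)/L$ of $\theta^{(0)}$ in each coordinate. All queries therefore lie in $\theta^{(0)}+\mathcal D_\tau$.

The first and second partial derivatives of $f_s$ are bounded by $m$. The difference quotient in (20) is thus within $mh/2+2mh$ of $\partial_gf_s$, and (20) is within $4m^2h$ of $\partial_g\mathcal L$. The same derivative bounds give
$$|\partial_g\mathcal L(\theta)-\partial_g\mathcal L(\theta')|\le2m^2\|\theta-\theta'\|_1.$$

Let $d_t=\|\hat\theta^{(t)}-\theta^{(t)}\|_1$. Clipping is $1$-Lipschitz in each of the $nL$ coordinates, so
$$d_{t+1}\le d_t+\eta n(2m^2d_t+4m^2h)=K_0d_t+2(K_0-1)h.$$
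It follows that $d_t\le2h(K_0^t-1)\le\varepsilon/2$. The estimate $\hat o^{(t)}=\operatorname{tr}[\rho\,\widetilde O(\hat\theta^{(t)})]$ has error at most $d_t+h^2\le\varepsilon$. This proves (3).

The algorithm makes $O(TnLm)$ surrogate evaluations and pairs each with at most $N_{\rm tr}+1$ states. Each evaluation has $\tau=O(T)$ and $\Lambda=O(T\log(2nmL/\varepsilon p))$. The first term in $\mathcal V$ gives part 1 of the theorem, and the second gives part 2. ∎

## E Hardness after Polynomially Many Steps

We prove Proposition 4.3.

**Construction.** We first make the instance spatially sparse, following [14]. Rewrite its circuit with nearest-neighbor gates on a line. Execute each gate in its own row of a square grid, and swap all qubits into the next row afterward. A swap uses a constant number of our gates.

We may thus assume that each $P_j$ acts on one grid site or two adjacent sites, and that each qubit is touched by at most $k_0$ gates, for an absolute constant $k_0$. We still write $R$ for the number of gates and $Z_1$ for the output observable. Set

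$$
k=2k_0+1,\qquad y=\frac1{10R},\qquad\kappa=\frac{y^k}2,\qquad\lambda=\frac\kappa{200R}.
$$

For each $j$, add an ancilla with Bloch vector $(0,y,\sqrt{1-y^2})$ and Pauli matrices $X_j',Y_j',Z_j'$. Join it to the qubits on which $P_j$ acts. These edges define a graph with $|N[v]|\le k$ and balls of size $O(r^2)$.

Let $C_0=\lceil20\sigma^2\rceil$, $L\ge C_0R$, and $d=\lfloor L/(C_0R)\rfloor$. For $j=1,\dots,R$ in order, use the generator $G_j=P_jZ_j'$ in $d$ consecutive layers. All other generators are zero. The circuit depends only on the total angles $\varphi_1,\dots,\varphi_R$ of these blocks.

**The Hamiltonian.** Let $\mathcal A_j$ be the set of $i<j$ such that $P_i$ anticommutes with $P_j$. It has size at most $2k_0$. Define
$$S_j=X_j'\prod_{i\in\mathcal A_j}Y_i'.$$
Let $\bar P_j$ be the expectation of $P_j$ in the input state, so that $|\bar P_j|\ge1/2$. We claim that

$$
\langle Y_j'\rangle_\theta=y\cos\varphi_j,\qquad\langle S_j\rangle_\theta=-\bar P_j\,y^{1+|\mathcal A_j|}\sin\varphi_j. \tag{21}
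$$

Both observables commute with $G_i$ for $i>j$. Conjugation by block $j$ maps them to

$$
\cos\varphi_j\,Y_j'+\sin\varphi_j\,P_jX_j'\qquad\text{and}\qquad\cos\varphi_j\,S_j-\sin\varphi_j\,P_jY_j'\prod_{i\in\mathcal A_j}Y_i'.
$$

Earlier blocks do not act on ancilla $j$, and $X_j'$ has mean zero in the input. The two terms containing $X_j'$ therefore contribute nothing. The other two terms commute with every $G_i$ for $i<j$, by the definition of $\mathcal A_j$. Evaluating them in the product input state gives (21).

Now set

$$
H=\lambda Z_1+\frac\kappa{\sqrt2}\sum_j\Big(\frac{S_j}{\bar P_j\,y^{1+|\mathcal A_j|}}-\frac{Y_j'}y\Big).
$$

Each of its $2R+1$ terms has norm at most one and acts on at most $k$ qubits. With $u_j=\varphi_j-\pi/4$, equation (21) gives

$$
\mathcal L(\theta)=\lambda\langle Z_1\rangle_\theta-\kappa\sum_j\cos u_j. \tag{22}
$$

**Training.** Every partial derivative of (22) has magnitude at most $\kappa+\lambda\le1$, so clipping is inactive. By Chebyshev's inequality, all initial $|\varphi_j|$ are at most $\pi/4$, except with probability
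$$\frac{16R\sigma^2d}{\pi^2L}\le0.1.$$
On this event, all initial $|u_j|$ are at most $\pi/2$.

Put $h=\eta\kappa d/L$, which lies in $[\eta\kappa/(2C_0R),1]$. One step sends $u_j$ to $u_j-h\sin u_j$, up to an error of at most $h\lambda/\kappa$. As long as $|u_j^{(t)}|\le\pi/2$,
$$|u_j^{(t+1)}|\le(1-2h/\pi)|u_j^{(t)}|+h\lambda/\kappa\le\pi/2.$$
By induction,
$$|u_j^{(T)}|\le\frac\pi2e^{-2hT/\pi}+\frac{\pi\lambda}{2\kappa}\le\frac{2\lambda}\kappa$$
for some $T=\mathrm{poly}(R)$ that does not depend on $L$. We now fix $L=\mathrm{poly}(R)$ large enough that $T\le L^\gamma$.

**Readout.** The gates commute with measuring the ancillas in the $Z$ basis. All outcomes equal $+1$, except with probability at most $Ry^2/2$. In that case the data qubits undergo the rotations $e^{-i\varphi_jP_j/2}$. By (7),
$$|\langle Z_1\rangle_{\theta^{(T)}}-\beta|\le Ry^2+\frac{2R\lambda}\kappa\le0.02.$$

Finally, (22) and $1-\cos u\le u^2/2$ give
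$$\Big|\frac{\mathcal L(\theta^{(T)})+\kappa R}\lambda-\langle Z_1\rangle_{\theta^{(T)}}\Big|\le\frac{2R\lambda}\kappa=0.01.$$
An estimate of the final loss within $\lambda/20=1/\mathrm{poly}(R)$ therefore determines $\beta$ within $0.1$. ∎
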